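# SAFETY VERIFICATION OF MIXING POMDPS WITHOUT RARE STATES: THE EXACT HORIZON EXPONENT FOR SHORT RUNS VIA PERMUTATION GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the cost of certifying a partially observable Markov decision process (POMDP) grows when the verification horizon $T$ exceeds the length $L$ of the observed runs. The closed loop has at most $n\ge2$ hidden states, is stationary and geometrically mixing, and has stationary probabilities bounded below. The data are independent runs of length $L\ge 2n-1$, and no singular-value condition is imposed. With the constants of these assumptions fixed, the number of runs needed for the worst automaton specification is $(T/L)^{\kappa(n)+o(1)}$, up to a logarithmic factor and the dependence on margin, confidence and alphabet size. Here
$$\kappa(n)=\max_{1\le j\le n/2}\big(3j+[j]_2\big),$$
and $[j]_2$ is the largest power of two dividing $j$. The exponent lies between $(3n-1)/2$ and $2n$, and it equals $2n$ exactly when $n$ is a power of two. The lower bound uses $O(n)$ observation symbols and holds even when the hidden states are independent and uniform. Both bounds come from the real representations of transitive permutation groups.

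## 1 INTRODUCTION

A system is often tested for a short time and then operated for a long time. Anonymous (2027) showed that, for a POMDP under a fixed finite-state controller, short observation windows suffice to certify a specification given by a deterministic finite automaton (DFA). Their certificate learns a weighted automaton from a Hankel matrix. Its sample bound is exponential in the horizon and depends on the smallest singular value of that matrix. For stationary systems, they assume that the hidden chain mixes geometrically.

We ask how far such a guarantee can be improved if one keeps the mixing assumption and drops the singular value. One might expect mixing to make long horizons cheap, since the hidden state is soon forgotten. However, it may be forgotten only because it is shuffled by random permutations that appear in the observations. A DFA can undo the shuffle and respond to slow effects that short runs barely show. We prove that, when no hidden state is rare, this mechanism gives the worst case, and we compute its cost.

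**Related work: Spectral learning.** Hsu et al. (2012) bound the error of a learned hidden Markov model on words of length $T$ by a polynomial in $T$ and in inverse singular values. Balle (2013) treats stochastic weighted automata, and Balle & Maillard (2017) treat a single mixing trajectory. Bounds that depend on singular values are not uniform over our class, where those values can be arbitrarily small. Our comparison of two models uses a telescoping sum, as Hsu et al. do.

**Related work: Identification from short words.** Words of length $2n-1$ determine the law of an $n$-state model (Paz, 1971). Stability results are known for two-state models near independence (Abraham et al., 2023) and for unifilar models with separated states (Wieczyński, 2026). They concern the recovery of parameters. We know of no earlier result that determines the horizon exponent under mixing.

**Related work: Products of nonnegative matrices.** Kaijser (1975) showed that the filter of an ergodic chain need not forget its initial condition. Chigansky & van Handel (2010) characterized unique ergodicity of the filter through rank-one limits of matrix products. We need estimates that are uniform near models with limits of higher rank. We use the Perron–Frobenius theory of semigroups (Radjavi & Rosenthal, 2000), a comparison of norms in the spirit of Feng & Käenmäki (2011), and Furstenberg's martingale argument (Bougerol & Lacroix, 1985). We also borrow diagonal rescaling from Bochi (2003) and the counting of chains of blocks from Rothblum (1975).

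**Summary of the contributions of the paper.** For stationary mixing systems without rare states, observed through independent runs, we give:

1. a lower bound with exponent $\kappa(n)$, for a DFA that does not depend on the horizon;
2. an inequality that extrapolates from length $L$ to length $T$ without singular values;
3. a certificate with exponent $\kappa(n)+\varepsilon$, for every $\varepsilon>0$.

Section 2 states the problem. Section 3 presents the main result and proves the lower bound, and Section 4 discusses its scope. Appendix A proves the extrapolation inequality. Appendix B shows that this inequality can fail if rare states are allowed.

## 2 PROBLEM FORMULATION

### 2.1 Notation

Distributions on states are row vectors, and $\mathbf 1$ is the all-ones column. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|$. We set $0/0=0$. The positive constants $c,C$ may change from line to line.

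### 2.2 POMDP under a Finite-State Controller

A closed loop is described by nonnegative matrices $A_o$, one for each symbol of a finite alphabet $\mathcal O$. The entry $[A_o]_{xy}$ is the probability of moving from $x$ to $y$ and emitting $o$, so $K=\sum_oA_o$ is stochastic. We call any such family a *model*. For example, a POMDP with transition kernel $P$ and observation kernel $Z$, under a one-state controller with action law $\varphi$, gives
$$[A_o]_{xy}=\sum_u\varphi(u)P(y\mid x,u)Z(o\mid y,u).$$

Fix $n\ge2$, $\pi_0\in(0,1/n]$, $C_{\rm mix}>0$ and $\theta\in(0,1)$.

**Assumption 2.1 (Geometric mixing without rare states).** The model has at most $n$ states and starts in a stationary distribution $\pi$. For all states $x,y$ and all $t\ge1$,
$$|[K^t]_{xy}-\pi_y|\le C_{\rm mix}\theta^t,\qquad \pi_x\ge\pi_0 .$$

Up to the value of $C_{\rm mix}$, the first inequality is the mixing assumption of Anonymous (2027). The second is our addition.

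For $w=o_1\cdots o_t$, put $A_w=A_{o_1}\cdots A_{o_t}$ and $M(w)=\pi A_w\mathbf 1$. Let $M_t$ be the resulting law on $\mathcal O^t$, and let $M^\times(w)=\prod_iM(o_i)$.

### 2.3 Finite-Horizon Safety Specification

A DFA over $\mathcal O$ recognizes a language $\mathcal L_{\rm safe}$. The safety probability is $p_T=M_T(\mathcal L_{\rm safe}\cap\mathcal O^T)$. Given $\delta_{\rm unsafe}\in(0,1)$, the system is safe if $p_T\ge1-\delta_{\rm unsafe}$.

### 2.4 Data-Driven Verification Problem

The data are $N$ independent words with law $M_L$.

**Definition 2.2 (Safety certificate with margin).** A possibly randomized rule $\Gamma_N:(\mathcal O^L)^N\to\{0,1\}$ is a certificate with margin $\Delta$ and confidence $1-\delta$ if, for every model satisfying Assumption 2.1:

1. $\mathbb P(\Gamma_N=1)\le\delta$ when $p_T<1-\delta_{\rm unsafe}$;
2. $\mathbb P(\Gamma_N=0)\le\delta$ when $p_T\ge1-\delta_{\rm unsafe}+\Delta$.

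Let $m_{\rm cert}$ be the least $N$ for which such a rule exists.

## 3 MAIN RESULT

Write $\kappa=\kappa(n)=\max_{1\le j\le n/2}(3j+[j]_2)$.

**Theorem 3.1 (Exact horizon exponent).** *Fix $\delta_{\rm unsafe}$ and the constants of Assumption 2.1.*

*(a) For every $\varepsilon>0$ there is $C$ such that, for every alphabet, every DFA, all $T\ge L\ge2n-1$ and all $\Delta,\delta\in(0,1)$,*
$$m_{\rm cert}\le C\Big(\frac TL\Big)^{\kappa+\varepsilon}\;\frac{|\mathcal O|\ln(|\mathcal O|T/\Delta)+\ln(1/\delta)}{\Delta^2}.$$

*(b) There are an alphabet of at most $2n+12$ symbols, a DFA depending only on $n$, and $c>0$ such that, for all $T\ge L\ge 2n-1$, $\Delta\le c$ and $\delta\le1/16$,*
$$m_{\rm cert}\ge c\Big(\frac TL\Big)^{\kappa}\;\frac{\ln(1/\delta)}{\Delta^2}.$$
*This holds already for POMDPs under a one-state controller whose hidden states are independent and uniform.*

The first values of the exponent are as follows.

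| $n$ | 2–3 | 4–5 | 6–7 | 8–11 | 12–13 | 14–15 | 16–21 |
|---|---|---|---|---|---|---|---|
| $\kappa(n)$ | 4 | 8 | 10 | 16 | 20 | 22 | 32 |

### 3.1 Group Representation of the Exponent

Let $G$ be a transitive permutation group of degree $k$. Let $m_\rho$ be the multiplicity of the real irreducible representation $\rho$ in $\mathbb R^k$, and define
$$\omega(G)=\sum_{\rho:\,m_\rho\ge1}(2m_\rho-1).$$

**Lemma 3.2.** *If $k\le n$, then $\omega(G)\le\kappa/2$. Equality holds for the regular action of some group of order at most $n$ that has a nontrivial character with values $\pm1$. If $k\le n/2$, then $\sum_\rho m_\rho\le\kappa/4$.*

*Proof.* By Frobenius reciprocity, $m_\rho\le\dim\rho$. Hence $2m_\rho-1\le\frac34m_\rho\dim\rho$ whenever $\dim\rho\ge2$.

The one-dimensional constituents are the homomorphisms $G\to\{\pm1\}$ that are trivial on a point stabilizer. Their number is a power of two. It equals the index of their common kernel, so it divides $k$. Therefore
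$$\sum_\rho m_\rho\le\omega(G)\le\frac{3k+[k]_2}{4}.$$
This proves the last claim. For $k=2j$ the right side is $(3j+[j]_2)/2$. For $k=2j+1\ge3$ its integer part is $\lfloor(3j+2)/2\rfloor\le(3j+[j]_2)/2$. The case $k=1$ is trivial.

For equality, let $j=2^ab$, with $b$ odd, attain the maximum defining $\kappa$. Take $G=D_b\times\mathbb Z_2^a$, where $D_b$ is dihedral of order $2b$. Its regular representation has $2^{a+1}$ one-dimensional constituents, and $2^a(b-1)/2$ two-dimensional ones, each of multiplicity two. Thus $\omega(G)=(3j+2^a)/2$. □

### 3.2 Constructing a Hard Pair

**Proposition 3.3.** *There are an alphabet and a DFA as in Theorem 3.1(b) with the following property. For $T\ge L\ge2n-1$ and $\Delta\le c$, there are two POMDPs $M,M'$ under a one-state controller, with at most $n$ states and independent uniform hidden states, such that*
$$p_T(M)=1-\delta_{\rm unsafe}+\Delta,\qquad p_T(M')<1-\delta_{\rm unsafe},\qquad \chi^2(M'_L\,\|\,M_L)\le C\Delta^2(L/T)^\kappa .$$

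The idea is to arrange the irreducible constituents along a path. The two systems differ only at its far end, so a signal must travel there and back to reveal the difference.

*Proof.* **The path.** Take the extremal group $G$ of Lemma 3.2, of order $k$, as the state space. Let $\chi$ be a nontrivial $\pm1$ character, and let $R_g$ be the matrix of $x\mapsto xg$. Decompose
$$\mathbb R^G=W_0\oplus W_1\oplus\dots\oplus W_s$$
into orthogonal irreducible subspaces, with $W_0=\mathbb R\mathbf 1$, $W_1=\mathbb R\chi$, and isomorphic summands adjacent. Let $\Pi_i$ be the orthogonal projection onto $W_i$.

Call link $i\in\{1,\dots,s\}$ *silent* if $W_{i-1}\cong W_i$, and *loud* otherwise. Multiplicities are at most two, so silent links share no endpoint. If there are $\alpha$ loud links and $\beta$ silent ones, then $\omega(G)=1+\alpha+2\beta$. Hence
$$\kappa=2\alpha+2(2\beta+1).\tag{1}$$

For each silent link, choose an isometry $U_i:W_{i-1}\to W_i$ commuting with $G$, and extend it by zero. Choose unit vectors $v_i\in W_i$ with $v_1=\chi/\sqrt k$ and with $v_i=U_iv_{i-1}$ on silent links. For $\zeta\in[0,1]$, set
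$$J_\zeta=\Pi_0+\frac1{2k}\Big(\sum_{i\text{ silent}}(U_i+U_i^\top)+\zeta\Pi_s\Big),\qquad Y=\frac1{2k}\sum_{i\ge2\text{ loud}}(v_{i-1}v_i^\top+v_iv_{i-1}^\top).$$
Every entry of $\Pi_0$ is $1/k$, while $J_\zeta-\Pi_0$ and $Y$ have norm at most $1/k$. So $J_\zeta$ and $\Pi_0\pm Y$ are doubly stochastic. Also, $J_\zeta$ commutes with every $R_g$.

**The POMDP.** There are three kinds of actions.

- Action $g\in G$ applies $R_g$. With probability $1/T$ it then applies $J_\zeta$, an unobserved event that we call a *jump*.
- The two *transfers* apply $\Pi_0\pm Y$.
- The two *probes* apply $\Pi_0\pm\frac12v_1v_1^\top$ and output the value of $\chi$ at the new state.

The controller picks each of the four transfers and probes with probability $\delta_{\rm unsafe}/(8T)$. We call these actions *rare*. Otherwise it picks a uniform $g$. The observation consists of the action, the probe output if there is one, and an independent alarm bit. This gives $2(k+6)$ symbols. Averaging over actions gives $K=\Pi_0$, so the hidden states are independent and uniform. Call this model $M^\zeta$.

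The probe with sign $\sigma$ and output $y$ has matrix
$$\tfrac1{2k}\big(\mathbf 1+\tfrac{\sigma y}2\chi\big)(\mathbf 1+y\chi)^\top.\tag{2}$$
In particular, each output has probability at least $1/4$ from every state.

**Short runs.** Fix the actions and jump times in a run of length $L$, and suppose there are $r$ rare actions and $\ell$ jumps. Expand the probability of a string of outputs into block paths on $W_0,\dots,W_s$. Every path starts and ends at $W_0$. Each step crosses at most one link. A loud link can be crossed only by a rare action, and a silent link only by a jump.

A term containing $\zeta$ crosses every link at least twice and spends a further jump at $W_s$. The law of the outputs is therefore independent of $\zeta$ unless $r\ge2\alpha$ and $\ell\ge2\beta+1$. In all cases, coupling the jumps bounds its change in total variation by $\ell\zeta$.

Now average over the jumps. Given the actions, the total variation distance is at most $C\zeta(L/T)^{2\beta+1}\mathbf 1_{\{r\ge2\alpha\}}$, and every output string has probability at least $4^{-r}$. By (1),
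$$\chi^2(M^\zeta_L\|M^0_L)\le C\zeta^2\Big(\frac LT\Big)^{4\beta+2}\sum_{r\ge2\alpha}\frac{(4L/T)^r}{r!}\le C\zeta^2\Big(\frac LT\Big)^{\kappa}.$$

**Long runs.** The DFA enters an absorbing rejecting state at any alarm. It also does so on completion of the following pattern:

- the first $2\alpha$ rare actions are a probe, then $2\alpha-2$ transfers, then a probe, all with sign $+$;
- both probes output $+1$;
- the group actions between any two consecutive ones of these rare actions multiply to the identity.

Let $q(\zeta)$ be the probability of completing the pattern by time $T$. Then $q(0)\le\delta_{\rm unsafe}/2$.

Condition on actions that fit the pattern and on the jump times. The matrices $R_g$ cancel. By (2), both outputs are $+1$ with probability $\frac14(1+\frac12v_1^\top\Xi v_1)$, where $\Xi$ is the ordered product of the jump and transfer matrices between the probes. These matrices preserve $\operatorname{span}(v_1,\dots,v_s)$ and are nonnegative in that basis. So $q$ is a polynomial with nonnegative coefficients.

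Consider the order of events that probes, walks from $v_1$ to $v_s$, uses $\zeta\Pi_s$, walks back, and probes. It has $2s+1\le T$ events and $\binom T{2s+1}$ placements in time. Each placement occurs, with no other rare action or jump and with the required group products, with probability at least $cT^{-(2s+1)}$. Hence $q(\zeta)\ge q(0)+c\zeta$.

Finally, $p_T(M^\zeta)=z(1-q(\zeta))$, where $z$ is the probability of no alarm. For $\Delta\le\delta_{\rm unsafe}/2$, choose the alarm rate so that $p_T(M^0)=1-\delta_{\rm unsafe}+\Delta$. Then $z\ge1-\delta_{\rm unsafe}$, so $M^\zeta$ is unsafe for $\zeta=C\Delta$. This value is at most one when $\Delta\le c$. □

### 3.3 Extrapolating from Length $L$ to Length $T$

**Theorem 3.4.** *For every $\varepsilon>0$ there is $C=C(n,\pi_0,C_{\rm mix},\theta,\varepsilon)$ such that any two models satisfying Assumption 2.1, over any common alphabet, obey*
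$$\|M_T-M'_T\|_1\le C\,(T/L)^{\kappa/2+\varepsilon}\,h(M_L,M'_L)\qquad\text{for all }T\ge L\ge2n-1 .$$

The main step concerns a single model. Put $\gamma=(\kappa-2)/4$.

**Proposition 3.5.** *Under Assumption 2.1, with $\varepsilon$ and $C$ as above, every real row vector $\nu$ and every $T\ge1$ satisfy*
$$\sum_{|w|=T}|\nu A_w\mathbf 1|\le CT^{\gamma+\varepsilon}\Big(\sum_{|v|=n-1}\frac{(\nu A_v\mathbf 1)^2}{M^\times(v)}\Big)^{1/2}.$$

Informally, at each time scale the information that survives is carried by a transitive permutation group of some degree $k$. If $k>n/2$, the observations at that scale are nearly independent, and second moments grow with exponent at most $\omega(G)-1$. If $k\le n/2$, there are few enough constituents for a first-moment bound to suffice.

To compare two models, we apply the proposition to the past of one and the future of the other, at each of $T$ positions. This gives the exponent $1+2\gamma=\kappa/2$. Appendix A contains both proofs.

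### 3.4 Proof of Theorem 3.1: Construction of $\Gamma_N$

*Proof of (a).* We use the testing theorem of Le Cam and Birgé (see Ghosal et al., 2000, Section 7). Two convex sets of laws at Hellinger distance at least $d$ admit a test on $N$ independent samples whose two worst-case errors are at most $e^{-Nd^2/2}$.

Assume $\varepsilon\le1$. By Theorem 3.4, the laws $M_L$ in the two cases of Definition 2.2 are at Hellinger distance at least $\eta=c\Delta(L/T)^{(\kappa+\varepsilon)/2}$.

Suppose two models have the same states and their entries of $\pi$ and $A_o$ differ by at most $\xi$. Telescoping gives
$$h(M_L,M'_L)^2\le\|M_L-M'_L\|_1\le n(1+L|\mathcal O|)\xi .$$
A grid on the parameters therefore covers each of the two sets of laws by at most $R$ Hellinger balls of radius $\eta/4$, centered in that set, where $\ln R\le C|\mathcal O|\ln(|\mathcal O|T/\Delta)$.

These balls are convex, and each safe ball is at distance at least $\eta/2$ from each unsafe ball. Let $\Gamma_N=1$ if some safe ball wins its tests against all unsafe balls. An error requires a fixed ball containing the true law to lose one of its at most $R$ tests. This has probability at most $Re^{-N\eta^2/8}$, so $N\ge8\eta^{-2}\ln(R/\delta)$ suffices. □

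*Proof of (b).* A certificate distinguishes the pair of Proposition 3.3. By the Bretagnolle–Huber inequality and $\mathrm{KL}\le\chi^2$ (Tsybakov, 2009, Chapter 2), the two errors of any test sum to at least $\frac12\exp(-N\chi^2(M'_L\|M_L))$. Thus $N\chi^2\ge\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$. □

## 4 DISCUSSION AND CONCLUSIONS

Under Assumption 2.1, the exponential dependence on the horizon in Anonymous (2027) can be replaced by a polynomial, and the singular value can be removed. The degree cannot be lowered below $\kappa(n)$, however fast the hidden chain mixes. It depends on the arithmetic of $n$: passing from 8 to 11 states leaves it unchanged, while passing from 15 to 16 raises it by 10.

The lower bound concerns independent short runs. It also limits any analysis that uses only an error radius of order $N^{-1/2}$ for window frequencies, since the hard pair satisfies $\|M_L-M'_L\|_1\le C\Delta(L/T)^{\kappa/2}$. It does not apply to a method that reads windows of length $T$ from one long trajectory.

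The upper bound has three limitations:

1. It loses $\varepsilon$ in the exponent, and its constant comes from compactness and is not explicit.
2. The certificate is not claimed to be computationally efficient.
3. It needs $\pi_x\ge\pi_0$. Appendix B shows that Theorem 3.4 can fail without this condition, and we do not determine the exponent for that larger class.

## A ERROR ANALYSIS

We first describe limits of models and bound growth near a limit. We then iterate over time scales, and finally compare two models. No constant depends on the alphabet.

Splitting a state into copies lets us assume exactly $n$ states, at the cost of replacing $\pi_0$ by $\pi_0/n$. The *$b$-blocking* of a model has alphabet $\mathcal O^b$ and matrices $A_w$, and it again satisfies Assumption 2.1. Write $\langle A\rangle=\pi A\mathbf 1$. For $A\ge0$,
$$\pi_0\|A\|\le\langle A\rangle\le\sqrt n\,\|A\|.$$

### A.1 Structure of Limit Models

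A *limit model* is a probability measure $\mu$ on $\{a\ge0:\langle a\rangle=1\}$ whose mean $K$ is stochastic and, together with $\pi$, satisfies Assumption 2.1. Its letters are the matrices in its support. A word $w=(a_1,\dots,a_t)$ has product $a_w$ and law $M(dw)=\langle a_w\rangle\mu^{\otimes t}(dw)$. An ordinary model gives a limit model by placing mass $M(o)$ at $A_o/M(o)$. Let $\mathcal C$ be the closure of the set of nonnegative multiples of products $a_w$ of nonempty words. It is a semigroup.

Let $U$ be a set of words of length $j$. Let $Z$ count how many of $r$ consecutive disjoint blocks lie in $U$, and put $A_U=\int_Ua_w\,d\mu^{\otimes j}$. The indicators of two blocks with $i$ blocks between them have covariance $\pi A_U(K^{ij}-\mathbf 1\pi)A_U\mathbf 1\le C\theta^iM(U)^2$. Hence
$$\mathbb EZ=rM(U),\qquad\operatorname{Var}Z\le CrM(U).\tag{3}$$

**Lemma A.1.** *Let $f$ be continuous, positively homogeneous and submultiplicative on $\mathcal C$, with $0\le f(a)\le\|a\|$. Put $\Phi_t=\int f(a_w)\,d\mu^{\otimes t}$ and $c_0=\pi_0^2/8$.*

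*(i) If $\Phi_{rj}\ge1/2$, the words of length $j$ with $f(a_w)<c_0\langle a_w\rangle$ have $M$-probability at most $C/r$.*

*(ii) If $f$ vanishes at a nonzero element of $\mathcal C$, then $\Phi_t$ decays exponentially.*

*Proof.* (i) Let $U$ be this set of words, and suppose $p=M(U)>0$. The measure $Q=f(a_w)\mu^{\otimes rj}$ is at most $M/\pi_0$, and likewise $\Phi_t\le1/\pi_0$ for all $t$. Submultiplicativity gives $\int Z\,dQ\le rc_0p/\pi_0^2$, so $Q(Z\ge rp/2)\le1/4$. By (3), $Q(Z<rp/2)\le C/(rp)$. Since $Q$ has mass at least $1/2$, we get $p\le C/r$.

(ii) By continuity, $M(U)>0$ for some $j$. By (i), some $\Phi_t$ is less than $1/2$. Now use $\Phi_{s+t}\le\Phi_s\Phi_t$. □

Let $k$ be the least rank of a nonzero element of $\mathcal C$. Part (i) of the next lemma is classical (Radjavi & Rosenthal, 2000, Chapter 5), and we include its proof.

**Lemma A.2.** *(i) The semigroup $\mathcal C$ contains an idempotent $e$ of rank $k$ and a finite group $G$ with identity $e$ such that $e\mathcal Ce=\mathbb R_+G$. The action of $G$ on $E=e\mathbb R^n$ is a transitive permutation representation.*

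*(ii) If $k>n/2$, then $\langle a_w\rangle=1$ for every word. In that case $G$ lies in the closure of the set of products $a_w$.*

*Proof.* (i) Take $b\in\mathcal C$ of rank $k$. Some power of $K$ is positive, so $\operatorname{tr}(ba_w)>0$ for some word. Replace $b$ by $ba_w$. All its powers now have rank $k$, so $\mathbb R^n=E\oplus\ker b$, where $E$ is its range.

Consider the elements of $\mathcal C$ that map into $E$ and vanish on $\ker b$. The nonzero ones are invertible on $E$. By compactness they satisfy $|\det(a|_E)|\ge c\|a\|^k$. Those with $|\det(a|_E)|=1$ thus form a compact subsemigroup of $GL(E)$, which is a group $G$. Its identity $e$ is a nonnegative projection onto $E$, and $e\mathcal Ce=\mathbb R_+G$.

The space $E$ is a vector lattice, with supremum $e\max(x,y)$. Its closed cone $E\cap\mathbb R_+^n$ is therefore generated by a basis. The group permutes the extreme rays. After normalization in a $G$-invariant norm, it permutes this basis.

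The rank-one matrix $e\mathbf 1\pi e=\lim_t eK^te$ is a nonnegative combination of elements of $G$. It acts as a positive scalar on the fixed space of $G$. That space therefore has dimension one, so $G$ is transitive.

(ii) Define $\psi(a)\ge0$ by $eae\in\psi(a)G$. This function is continuous and positively homogeneous. Since $2k>n$, a product of nonzero elements of $\mathcal C$ is nonzero. By compactness, $c\langle a\rangle\le\psi(a)\le C\langle a\rangle$ on $\mathcal C$.

Let $a,b\in\mathcal C$. Since $k>n-k$, some nonzero $y\in E$ has $by\in E$. Then $(eabe)y=(eae)(ebe)y$. Taking a $G$-invariant norm gives $\psi(ab)=\psi(a)\psi(b)$.

Thus $\psi(a_w)\mu^{\otimes t}$ is a product measure that stays within constant factors of $M$ for all $t$. It must have mass one. By (3), its block frequencies converge in probability to the block probabilities of $M$, so it equals $M$. By continuity, $\langle\cdot\rangle=\psi$ on $\mathcal C$. Hence $\langle\cdot\rangle$ is multiplicative. It equals one on letters, and therefore on words. It also equals one on the finite group $G$, which gives the last claim. □

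### A.2 Growth near a Limit Model

Let $p\in\{1,2\}$. Let $\mu$ be a finitely supported measure of mass at most $B$ on $n\times n$ matrices of norm at most $B$. Define
$$S_t(\nu)=\|\nu a_w\mathbf 1\|_{L^p(\mu^{\otimes t})},\qquad S_*(\nu)=\max_{0\le t<n}S_t(\nu).$$

**Lemma A.3.** *There are orthonormal vectors $u_1,\dots,u_d$ and positive numbers $s_1,\dots,s_d$ with the following properties, where $q_i=s_iu_i$ and $C=C(n,B)$.*

1. *$q_1=\mathbf 1$ and $s_{i+1}\le Cs_i$.*
2. *The span of the $q_i$ is invariant under the support of $\mu$. The matrix $\tilde a$ of $a$ in the basis $(q_i)$ has $L^p(\mu)$-norm at most $C$.*
3. *$|\nu q_i|\le C\max_{t<i}S_t(\nu)$ for every $\nu$.*

*Consequently,*
$$S_t(\nu)\le C\,\|\tilde a_w\|_{L^p(\mu^{\otimes t})}\,S_*(\nu)\le C^{t+1}S_*(\nu).\tag{4}$$

*Proof.* Given $q_1,\dots,q_i$, maximize $\|u^\top aq_j\|_{L^p(\mu)}$ over $j\le i$ and over unit vectors $u$ orthogonal to $q_1,\dots,q_i$. Stop if $i=n$ or if the maximum is zero. Otherwise let $s_{i+1}$ be the maximum and $u_{i+1}$ a maximizer.

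A choice $j<i$ gives at most $s_i$, and $j=i$ gives at most $Cs_i$. This proves property 1. The entry $\tilde a_{lj}=u_l^\top aq_j/s_l$ has $L^p$-norm at most $1$ if $l>j$, and at most $Cs_j/s_l\le C$ if $l\le j$. This proves property 2.

We prove property 3 by induction. Let $j$ be the maximizing index at step $i+1$. By duality, there is a function $g$ of norm one in the dual of $L^p(\mu)$ such that $z=\int g(a)\,aq_j\,d\mu$ satisfies $u_{i+1}^\top z=s_{i+1}$. By maximality, the component of $z$ orthogonal to $q_1,\dots,q_i$ has norm at most $s_{i+1}$. It therefore equals $q_{i+1}$.

So $q_{i+1}=z-\sum_{l\le i}x_lq_l$, where $|x_l|\le C$ by property 2. The induction hypothesis, applied to $\nu a$, gives $|\nu z|\le\|\nu aq_j\|_{L^p}\le C\max_{t\le j}S_t(\nu)$. □

**Lemma A.4.** *Let measures $\mu_i$ as above, with a common $B$, converge weakly to a limit model $\mu$ of least rank $k$. Suppose that either $p=1$ and $k\le n/2$, or $p=2$ and $k>n/2$. Then there are a subsequence and a constant $C$ such that, for each $t\ge1$ and all sufficiently large $i$ in the subsequence, the seminorms of $\mu_i$ satisfy $S_t\le Ct^\gamma S_*$. The constant may depend on the sequence, but not on $t$.*

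*Proof.* Apply Lemma A.3 to each $\mu_i$. Pass to a subsequence on which $d$ is constant and the vectors $u_l$ and ratios $s_{l+1}/s_l$ converge. Cut $\{1,\dots,d\}$ into intervals wherever the limiting ratio is zero.

If $l$ lies in a later interval than $j$, then $\|u_l^\top au_j\|_{L^p(\mu_i)}\le s_l/s_j\to0$. The limiting vectors therefore define a $\mathcal C$-invariant flag $0=V_0\subset V_1\subset\cdots$, with one step for each interval. Put $W_r=V_r/V_{r-1}$. The blocks of $\tilde a$ behave as follows:

- those above the diagonal tend to zero uniformly;
- those on the diagonal converge uniformly, and on $\mathcal C$ their limits are the actions on the $W_r$;
- those below the diagonal stay bounded in $L^p(\mu_i)$.

By (4), it suffices to show that $\limsup_i\|\tilde a_w\|_{L^p(\mu_i^{\otimes t})}\le Ct^\gamma$.

**Case $p=1$.** Put $\phi_r(t)=\int\|a_w|_{W_r}\|\,d\mu^{\otimes t}$, using the quotient Euclidean norm. Expanding the product into block paths and using independence of the letters gives
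$$\limsup_i\|\tilde a_w\|_{L^1}\le C\sum_{r_1<\dots<r_\ell}\ \sum_{t_1+\dots+t_\ell=t-\ell+1}\ \prod_{j=1}^\ell\phi_{r_j}(t_j).\tag{5}$$
Each $\phi_r$ is bounded by $1/\pi_0$. Take $e$ and $G$ from Lemma A.2. If $eW_r=0$, then $\phi_r$ is summable by Lemma A.1(ii).

The spaces $eV_r$ form a chain of $G$-submodules of $E$, with quotients $eW_r$. By Lemma 3.2, at most $\kappa/4$ of these quotients are nonzero. So (5) is $O(t^{\kappa/4-1})$, which is $O(t^\gamma)$.

**Case $p=2$.** Pass to a further subsequence on which $\int\tilde a\otimes\tilde a\,d\mu_i$ converges, say to $\tilde\Psi$. Then $\limsup_i\|\tilde a_w\|_{L^2}^2\le C\|\tilde\Psi^t\|$. The matrix $\tilde\Psi$ is block triangular for the coordinatewise order on pairs $(r,r')$. Its diagonal blocks are
$$\Psi_{rr'}=\int a|_{W_r}\otimes a|_{W_{r'}}\,d\mu .$$
These are subquotients of the nonnegative matrix $\int a\otimes a\,d\mu$, whose powers are bounded by Lemma A.2(ii). By the Perron–Frobenius theorem, its eigenvalues of modulus one are roots of unity. Let $\ell$ be a common multiple of their orders.

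The law $\mu'$ of a product of $\ell$ independent letters is again a limit model, of least rank greater than $n/2$. Take $e$ and $G$ from Lemma A.2 applied to $\mu'$. Call $(r,r')$ *resonant* if $\Psi_{rr'}$ has spectral radius one. We claim that, for such a pair, $eW_r$ and $eW_{r'}$ share an irreducible $G$-constituent.

The matrix $\Psi_{rr'}^\ell$ fixes a nonzero $z\in W_r\otimes W_{r'}$. Let $b_1,b_2,\dots$ be independent with law $\mu'$, acting on both tensor factors. Then $Z_t=b_1\cdots b_tz$ is a bounded martingale, and its limit has mean $z$. For every $j$,
$$\mathbb E\int\sum_t\|b_1\cdots b_t(a_wz-z)\|^2\,d\mu'^{\otimes j}(w)=\sum_t\mathbb E\|Z_{t+j}-Z_t\|^2<\infty .$$
Choose a sample path on which all these integrals are finite and $\lim Z_t\ne0$. Let $b$ be a limit point of $b_1\cdots b_t$. Then $ba_wz=bz\neq0$ for almost every word of each length, and by continuity for every word.

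By Lemma A.2(ii), $bgz=bz$ for all $g\in G$. So $\sum_ggz$ is a nonzero $G$-fixed vector in $eW_r\otimes eW_{r'}$. Real representations of a finite group are self-dual, and the claim follows.

Assign a shared constituent $\rho$ to each resonant pair. At most $m_\rho$ of the spaces $eW_r$ contain $\rho$. A strictly increasing chain of pairs therefore contains at most $2m_\rho-1$ pairs assigned to $\rho$, and at most $\omega(G)$ resonant pairs in all.

Expand $\tilde\Psi^t$ along chains, as in (5). Resonant blocks have bounded powers, and the others have summable powers. Hence $\|\tilde\Psi^t\|\le Ct^{\omega(G)-1}\le Ct^{2\gamma}$ by Lemma 3.2. □

### A.3 Proof of Proposition 3.5

Write $D_t(\nu)=\sum_{|w|=t}|\nu A_w\mathbf 1|$. This is $S_t$ for $p=1$, and it is nondecreasing in $t$. Applying (4) to the $b$-blocking gives
$$D_{2(n-1)b}\le C\,D_{(n-1)b}\qquad(b\ge1).\tag{6}$$

**Lifetime.** Put $k_0=\lfloor n/2\rfloor+1$ and $f(A)=(\sigma_1(A)\cdots\sigma_{k_0}(A))^{1/k_0}$. This function satisfies the hypotheses of Lemma A.1, with $\Phi_t=\sum_{|w|=t}f(A_w)$. The *lifetime* of a model is the supremum of the integers $\tau\ge0$ such that $\Phi_t\ge1/2$ for $1\le t\le\tau$.

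Call a word *thick* if $f(A_w)\ge c_0M(w)$, and *regular* if all its nonempty contiguous subwords are thick. A thick word has $\sigma_{k_0}(A_w)\ge cM(w)$. Any two subspaces of dimension $k_0$ intersect nontrivially, so $\|AB\|\ge\sigma_{k_0}(A)\sigma_{k_0}(B)$. Hence there is $c_1\in(0,1]$ such that
$$M(uv)\ge c_1M(u)M(v)\qquad\text{for thick }u,v.\tag{7}$$

An irregular word contains a minimal subword $v$ that is not thick. By (7), $M(v)\ge c_1^{|v|}M^\times(v)$. If the lifetime is at least $\tau\ge1$, Lemma A.1(i) and a union bound therefore give
$$M^\times\{w\in\mathcal O^\lambda:\ w\text{ is irregular}\}\le C(\lambda)/\tau.\tag{8}$$

**Weights.** A *weighting* of a model is a function $\mu$ on $\mathcal O$ with $\mu(o)\ge M(o)$. We identify it with the measure placing mass $\mu(o)$ at $a_o=A_o/\mu(o)$. With $\mu^\times(w)=\prod_i\mu(o_i)$ and $p=2$,
$$S_t(\nu)^2=\sum_{|w|=t}\frac{(\nu A_w\mathbf 1)^2}{\mu^\times(w)}.$$
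A long word can be much less likely than the product of its letters suggests. To keep the denominators from collapsing, we give the $\lambda$-blocking the weighting
$$\mu^{[\lambda]}(w)=M(w)+\mu^\times(w)-\mathbf 1_{\{w\text{ regular}\}}M^\times(w).$$
Its total mass is
$$|\mu^{[\lambda]}|=|\mu|^\lambda+M^\times\{w\in\mathcal O^\lambda: w\text{ is irregular}\}.\tag{9}$$
Let $S_*^{[\lambda]}$ be its seminorm $S_*$, with $p=2$.

**Lemma A.5.** *For each $\varepsilon>0$ there is an integer $\Lambda$ such that the following hold under Assumption 2.1.*

*(i) If a weighted model has $|\mu|\le1+1/\Lambda$ and lifetime at least $\Lambda$, then $S_*^{[\lambda]}\le\lambda^{\gamma+\varepsilon}S_*$ for some $\lambda\in\{2,\dots,\Lambda\}$.*

*(ii) If a model has lifetime zero, then $D_{(n-1)\lambda}\le\lambda^{\gamma+\varepsilon}D_{n-1}$ for some $\lambda\in\{2,\dots,\Lambda\}$.*

*Proof.* (i) Suppose not, and take a counterexample $\mu_i$ for each $\Lambda=i$. Along a subsequence, the stationary distributions converge and $\mu_i\to\mu$ weakly. The limit has mass one, satisfies $\langle a\rangle\le1$ on its support, and has $\int\langle a\rangle\,d\mu=1$. It is therefore a limit model. It has $\Phi_t\ge1/2$ for all $t$, so Lemma A.1(ii) gives $k>n/2$.

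Call a letter of $\mu_i$ *far* if $a_o$ is at distance more than $r_i$ from the support of $\mu$. Choose $r_i\to0$ so slowly that the $\mu_i$-mass of the far letters tends to zero. Let $\bar\mu_i$ be the measure on the same matrices obtained by multiplying the mass of each far letter by $2/c_1^2$. Then $\bar\mu_i\to\mu$. Its seminorms $\bar S_t$ satisfy $\bar S_*\le CS_*$. Pass to the subsequence given by Lemma A.4 for $\bar\mu_i$.

Fix $\lambda$. By Lemma A.2(ii), for large $i$ every word $v$ of at most $\lambda$ letters, none of them far, has $\langle a_v\rangle\ge1/2$. Hence $M(v)\ge\frac12M^\times(v)$.

Take a regular word $w$ of length $\lambda$ with $\ell$ far letters. Cut it before and after each far letter. By (7),
$$M(w)\ge\tfrac12(c_1^2/2)^\ell M^\times(w).$$
Since $M^\times\le\mu_i^\times$, it follows that
$$\mu_i^{[\lambda]}(w)\ge\tfrac12(c_1^2/2)^\ell\mu_i^\times(w).$$
This also holds for irregular words, which have $\mu_i^{[\lambda]}\ge\mu_i^\times$. Therefore, for large $i$,
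$$S_*^{[\lambda]}\le2^{n/2}\max_{t<n}\bar S_{\lambda t}\le C\lambda^\gamma S_*,$$
where $C$ does not depend on $\lambda$. Choosing $\lambda$ with $\lambda^\varepsilon\ge C$ gives a contradiction.

(ii) A sequence of counterexamples has a subsequence converging to a limit model with $\Phi_1\le1/2$. Then $\Phi_t\to0$, while $\int\langle a_w\rangle\,d\mu^{\otimes t}=1$. By compactness, $f$ vanishes at a nonzero element of $\mathcal C$, so $k\le n/2$. Lemma A.4 with $p=1$ gives $D_{(n-1)\lambda}\le C\lambda^\gamma D_{n-1}$ for each $\lambda$ and all large $i$ in a further subsequence. This is again a contradiction. □

*Proof of Proposition 3.5.* Let $\tau$ be the smaller of $T$ and the lifetime. Start with the weighting $\mu(o)=M(o)$, and denote its seminorm $S_*$ for $p=2$ by $S^0_*$. By Jensen's inequality, $S^0_*=S_{n-1}$, which is the square root in the proposition.

Apply Lemma A.5(i) repeatedly. Let $b$ be the current block length and $x$ the logarithm of the current mass. The current lifetime is at least $\lfloor\tau/b\rfloor$. By (8) and (9), one step replaces $b$ by $\lambda b$ and $x$ by at most $\lambda x+Cb/\tau$. At most $\log_2b$ steps have been taken, so $x\le Cb\ln(2b)/\tau$.

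The hypotheses of the lemma therefore hold while $b\ln(2b)\le c\tau$, for a small constant $c$. Stop at the first $b$ that violates this inequality, possibly $b=1$. At that point the mass is at most $4$ by (9), and
$$b\le C(\tau+1),\qquad\tau+1\le Cb\ln(2b).$$
The Cauchy–Schwarz inequality gives $D_{(n-1)b}\le Cb^{\gamma+\varepsilon}S^0_*$. Iterating (6) from $b$ up to $\tau+1$ costs a fixed power of $\ln(2b)$. Hence
$$D_{(n-1)(\tau+1)}\le C(\tau+1)^{\gamma+2\varepsilon}S^0_* .$$

If $\tau=T$, we are done. Otherwise $\Phi_{\tau+1}<1/2$, so the $(\tau+1)$-blocking and all its further blockings have lifetime zero. Apply Lemma A.5(ii) until the block length first reaches $T$. This gives
$$D_T\le\Big(\frac{\Lambda T}{\tau+1}\Big)^{\gamma+\varepsilon}D_{(n-1)(\tau+1)}\le CT^{\gamma+2\varepsilon}S^0_* .$$
Since $\varepsilon$ is arbitrary, the proposition follows. □

### A.4 Proof of Theorem 3.4

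*Proof.* By blocking with $b=\lfloor L/(2n-1)\rfloor$ and replacing $T$ by $\lceil T/b\rceil\le CT/L$, we may assume $L=2n-1$. Put $\eta=h(M_L,M'_L)$.

Let $\hat A_o=A_o/\sqrt{M(o)}$. Let $\mathsf P$ have rows $\pi\hat A_u$ and let $\mathsf F$ have columns $\hat A_v\mathbf 1$, for $u,v\in\mathcal O^{n-1}$. Define
$$H=\mathsf P\mathsf F,\qquad H_o=\mathsf P\hat A_o\mathsf F,\qquad r=\big(\sqrt{M^\times(u)}\big)_u .$$
Then $\|r\|=1$, $\pi=r^\top\mathsf P$ and $\mathbf 1=\mathsf Fr$. Primes denote the same objects for $M'$.

**The Hankel matrices are close.** The entries of $H$ and $H_o$ have the form $x^2/y$, where $x=\sqrt{M(w)}$, $y=\sqrt{M^\times(w)}$ and $|w|\le L$. We have $x\le Cy$, because $\|A_o\|\le M(o)/\pi_0$. On this cone the function $x^2/y$ is Lipschitz. Also, $h(M^\times,M'^\times)\le\sqrt L\,\eta$ on words of any fixed length at most $L$. Thus
$$\|r-r'\|^2+\|H-H'\|_F^2+\sum_o\|H_o-H'_o\|_F^2\le C\eta^2,\qquad \|H\|_F^2+\sum_o\|H_o\|_F^2\le C,\tag{10}$$
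and the last bound also holds for $M'$.

**Bounds for the past and the future.** The time reversal of $M$ has matrices $\operatorname{diag}(\pi)^{-1}A_o^\top\operatorname{diag}(\pi)$. It satisfies Assumption 2.1 with $C_{\rm mix}/\pi_0$ in place of $C_{\rm mix}$. Apply Proposition 3.5 and (4) to this reversal and to $M'$. With $R=CT^{\gamma+\varepsilon}$, for all $t\le T$, all columns $x$ and all rows $\nu$,
$$\sum_{|u|=t}|\pi A_ux|\le R\|\mathsf Px\|,\qquad\sum_{|v|=t}|\nu A'_v\mathbf 1|\le R\|\nu\mathsf F'\|,\tag{11}$$
$$\sum_o\|\mathsf P\hat A_ox\|^2\le C\|\mathsf Px\|^2,\qquad\sum_o\|\nu\hat A'_o\mathsf F'\|^2\le C\|\nu\mathsf F'\|^2.\tag{12}$$

**Joining the two models.** Let $J=\mathsf FH^+\mathsf P'$, where $H^+$ is the pseudoinverse. Then $\mathsf PJ\mathsf F'=HH^+H'$. The matrix $HH^+$ is an orthogonal projection that fixes $H$. By (10), $\mathsf PJ\mathsf F'$ is therefore within $C\eta$ of both $H$ and $H'$ in Frobenius norm. No bound on $H^+$ is needed.

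Apply (12) to the columns of $J\mathsf F'-\mathsf F$ and to the rows of $\mathsf PJ-\mathsf P'$. This gives
$$\sum_o\|\mathsf P\hat A_oJ\mathsf F'-H_o\|_F^2+\sum_o\|\mathsf PJ\hat A'_o\mathsf F'-H'_o\|_F^2\le C\eta^2 .$$
Put
$$E_o=A_oJ-JA'_o=\sqrt{M(o)}\,\hat A_oJ-\sqrt{M'(o)}\,J\hat A'_o .$$
The Cauchy–Schwarz inequality, (10) and $h(M_1,M'_1)\le\eta$ yield $\sum_o\|\mathsf PE_o\mathsf F'\|_F\le C\eta$. The two boundary vectors
$$\mathsf P(\mathbf 1-J\mathbf 1)=Hr-\mathsf PJ\mathsf F'r',\qquad(\pi J-\pi')\mathsf F'=r^\top\mathsf PJ\mathsf F'-r'^\top H'$$
also have norm at most $C\eta$.

**Telescoping.** For $w=o_1\cdots o_T$,
$$M(w)-M'(w)=\pi A_w(\mathbf 1-J\mathbf 1)+\sum_{t=1}^T\pi A_{o_1\cdots o_{t-1}}E_{o_t}A'_{o_{t+1}\cdots o_T}\mathbf 1+(\pi J-\pi')A'_w\mathbf 1 .$$
By (11), the first and last terms contribute at most $CR\eta$ to $\|M_T-M'_T\|_1$. Let $(y_l)$ be an orthonormal basis of the range of $\mathsf P$, which has dimension at most $n$. Using (11) twice, with $|u|=t-1$ and $|v|=T-t$,
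$$\sum_{u,v}|\pi A_uE_oA'_v\mathbf 1|\le R\sum_l\sum_v|y_l^\top\mathsf PE_oA'_v\mathbf 1|\le nR^2\|\mathsf PE_o\mathsf F'\|_F .$$
Summing over $o$ and $t$ gives $\|M_T-M'_T\|_1\le CTR^2\eta\le CT^{\kappa/2+2\varepsilon}\eta$. Since $\varepsilon$ is arbitrary, the theorem follows. □

## B RARE STATES CHANGE THE EXPONENT

For three states, Theorem 3.4 has exponent $\kappa(3)/2=2$. The following example shows that mixing alone does not give this exponent.

**Proposition B.1.** *Fix $L$ and $\varepsilon\in(0,1)$. For all large $T$ there are two stationary three-state models, satisfying the mixing inequality with $C_{\rm mix}=1$ and $\theta=7/8$, such that $h(M_L,M'_L)\le CT^{-3}$ and $\|M_T-M'_T\|_1\ge cT^{-\varepsilon}$.*

*Proof.* The states are $+1,-1,*$, and the symbols are $+1,-1,0$. Fix $\rho\in(0,1/2)$ with $3\ln4\le\varepsilon\ln(1/\rho)$.

- From $x=\pm1$, with probability $1/T$, emit $x$ and enter $*$. Otherwise take an ordinary step.
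- In an ordinary step, with probability $\rho$, emit $0$ and keep the state. Otherwise emit a uniform sign and multiply the state by it. In either case, then flip the state silently with probability $q$.
- From $*$, with probability $1/2$, emit $0$ and stay. Otherwise emit a uniform sign and move to that state.

Let $M$ have $q=0$ and let $M'$ have $q=1/T$. Every state moves to $+1$ with probability at least $1/8$, which gives the mixing inequality. The two models have the same stationary distribution. It is symmetric in the signs and satisfies $\pi(*)\le2/T$.

Condition on the type of each step and on the flip times. The emitted signs are then independent and uniform, with one exception: a sign emitted on entering $*$ after an earlier exit is determined by the earlier signs and flips. So flips affect a run of length $L$ only if it contains an exit, a flip and an entry. This has probability $O(T^{-3})$. Every word of length $L$ has probability at least $c$, so $h(M_L,M'_L)\le CT^{-3}$.

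Let $t$ be the least integer with $\rho^t\le T^{-3}$. Consider the event that the observation contains two runs of at least $t$ zeros, and that the signs between them have product $-1$. Except with probability $T^{-2}$, every such run is emitted from $*$.

Under $M$, the signs emitted between two visits to $*$ have product $+1$, so the event has probability at most $T^{-2}$. Under $M'$, it occurs whenever two visits to $*$ each emit at least $t$ zeros and exactly one flip separates them. This has probability at least $c4^{-t}\ge cT^{-\varepsilon}$. □
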